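# SHARP LIMITS OF PARAMETER CHOICE IN AN ITERATION FOR CONTINUOUS STRONGLY MONOTONE EQUATIONS AND APPLICATION TO FINITE ELEMENT EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider in the Euclidean space $R^d$ the equation

$$Ax=b, \tag{1.1}$$

where $A$ is continuous and strongly monotone with modulus $\alpha>0$, that is, $(Ax-Ay,x-y)\ge\alpha\|x-y\|^2$ for all $x,y$. It has exactly one solution $x^*$. We ask how fast the iteration

$$x_{n+1}=x_n+t_n(b-Ax_n) \tag{1.2}$$

can approach $x^*$ when the parameters $t_n$ are chosen in the best possible way.

You and Xu [1] proved that suitable positive parameters give global convergence. They then considered choosing the parameters for speed, and obtained a geometric rate for operators with a polynomial modulus of continuity. For operators bounded near the solution, Bruck [2] had found the rate $O(n^{-1/2})$. Dunn [3] improved it to $o(n^{-1/2})$ under continuity at $x^*$. The source of the exponent is that the parameter minimizing the next error gives

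$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\alpha^2\|x_n-x^*\|^4/\|Ax_n-b\|^2. \tag{1.3}$$

This yields $O(n^{-1/2})$ in general, and $O(n^{-1/(2-2\nu)})$ under a Hölder condition of order $\nu<1$.

The usual lower bounds do not decide whether other parameters do better on a given equation. Those of Nemirovsky and Yudin [4] choose the problem after the method and the number of steps. So does the theorem of Jeong and Hong [6] on the optimality of the accelerated gradient schedules of Altschuler and Parrilo [5]. Linear rotations are a classical obstacle to all scalar parameters (cf. [7]), but a fixed strongly monotone linear equation is still solved at a geometric rate. Controls chosen with full knowledge of one instance have been studied for smooth minimization in [8].

Here we fix the operator first, let the parameters depend on everything, including $x^*$ and the number of steps, and require a lower bound for all large $n$. Bounds for one fixed instance are familiar in learning theory [9]. The answer depends on the dimension. For $d=1$, one step reaches $x^*$. For larger $d$ we prove the following.

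1) *In the plane the sharp exponent is $2$.* For every continuous strongly monotone operator, some positive parameters give error at most $n^{-2+o(1)}$ infinitely often. For one such operator, all real parameters leave error at least $cn^{-2}$ for all large $n$. We also find the exact second term of the exponent, and the sharp exponent in each Hölder class.

2) *For $d\ge3$ and positive parameters the sharp exponent is $1/2$.* For one continuous strongly monotone operator and almost every initial value, all positive parameters leave error at least $\frac14n^{-1/2}(\ln n)^{-3}$ for all large $n$.

As an application, we realize the second lower bound in the finite element iteration of [1], with coefficients adapted to the mesh.

## 2. Convergence Rate Theorems in the Plane

**Definition 1.** *For given $A,b,x_0$, let $e_n$ be the infimum of $\|x_n-x^*\|$ over all positive $t_0,\dots,t_{n-1}$. Let $\bar e_n\le e_n$ be the infimum over all real $t_0,\dots,t_{n-1}$.*

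**Definition 2.** *For $0<\nu<1$, an operator is called $\nu$-Hölder if $\|Ax-Ay\|\le C(\|x-y\|^\nu+\|x-y\|)$ for all $x,y$.*

Set $\Lambda_n=\log_2\log_2n$ and

$$\gamma(\nu)=\begin{cases}2,&0\le\nu\le1/2,\\[2pt] \dfrac1{2\nu(1-\nu)},&1/2\le\nu<1.\end{cases}$$

**Theorem 1.** *Let $A:R^2\to R^2$ be continuous and strongly monotone. For any $b$ and $x_0$ there are parameters $t_n\in(0,1/\alpha]$ such that $x_n\to x^*$ and the following hold.*

1) *For every $\kappa>1/2$, $\|x_n-x^*\|\le n^{-2+\kappa/\Lambda_n^2}$ for infinitely many $n$.*

2) *If $A$ is $\nu$-Hölder and $0<\gamma<\gamma(\nu)$, then $\|x_n-x^*\|\le n^{-\gamma}$ for infinitely many $n$.*

The proof needs three lemmas. Replacing $A$ by $x\mapsto(A(x^*+Rx)-b)/(\alpha R)$ with $R$ large, we assume $x^*=b=0$, $\alpha=1$ and $\|x_0\|\le1/2$. This multiplies the parameters by $\alpha$ and the errors by a constant. Set

$$Q(x)=(Ax,x),\qquad a(r)=\max_{\|x\|=r}Q(x)/r,\qquad M(r)=\max_{\|x\|\le r}\|Ax\|.$$

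Then $r\le a(r)\le M(r)$. Monotonicity along rays shows that $a$ is nondecreasing.

**Lemma 1.** *For every $r>0$,*

$$M(r/2)\le M(r)/2+3a(r). \tag{2.1}$$

*Moreover, there is a sector $\Sigma$ with vertex $0$ and opening $\pi/6$ such that*

$$Q(x)\ge r\,a(r/16)/48\qquad\text{for }x\in\Sigma,\ \|x\|\ge r/2. \tag{2.2}$$

*Proof.* Let $0<\|y\|\le r/2$. Choose $x\perp y$ with $\|x\|=r$ and $(Ay,x)\ge0$. By monotonicity,

$$(Ay,x)\le Q(x)+Q(y)-(Ax,y)\le2ra(r)+rM(r)/2.$$

The component of $Ay$ along $y$ lies in $[0,a(r)]$. This gives (2.1).

Next we show that if a triangle with vertices $v_1,v_2,v_3$ contains $2y$ and $-2y$, then

$$Q(y)\le3\max_iQ(v_i). \tag{2.3}$$

For any points $v_i$ and any probability weights $p_i$ with barycenter $\bar v$,

$$\sum_ip_i(Av_i-A\bar v,v_i-\bar v)=\sum_{i<j}p_ip_jm_{ij},\qquad m_{ij}=(Av_i-Av_j,v_i-v_j)\ge0. \tag{2.4}$$

Let $p_i$ and $q_i$ be the barycentric coordinates of $0$ and $2y$. Those of $-2y$ are $2p_i-q_i$, so $q_i\le2p_i$. Apply (2.4) to the points $0,v_1,v_2,v_3$ with weights $1/2,q_1/2,q_2/2,q_3/2$, and keep only the first term on the left. We obtain

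$$\tfrac12Q(y)\le\tfrac14\sum_iq_iQ(v_i)+\tfrac14\sum_{i<j}q_iq_jm_{ij}\le\tfrac12\sum_ip_iQ(v_i)+\sum_{i<j}p_ip_jm_{ij}.$$

By (2.4) the last sum equals $\sum p_iQ(v_i)$, and (2.3) follows.

Take three sectors of opening $\pi/6$ whose bisectors are $2\pi/3$ apart. Suppose each contains a point $v_i$ violating (2.2). The angles between these points are at most $5\pi/6$, so their triangle contains the disc about $0$ of radius $(r/2)\cos(5\pi/12)>r/8$. Choosing $\|y\|=r/16$ with $Q(y)=ra(r/16)/16$ contradicts (2.3). Q.E.D.

**Lemma 2.** *Let $\|x_0\|\le r$ and $\eta=10^{-4}a(r/16)/M(2r)$. At most $\eta^{-2}+1$ steps with parameters in $(0,1]$ suffice to reach the disc $\|x\|\le r/2$, without leaving the disc $\|x\|\le2r$.*

*Proof.* Note that $\eta\le10^{-4}$. Put $N=\lfloor\eta^{-2}\rfloor$ and use $t_k=\eta\|x_k\|/\|Ax_k\|$ for $k<N$, stopping if the smaller disc is reached. With $\theta_k=Q(x_k)/(\|Ax_k\|\|x_k\|)\in(0,1]$,

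$$\|x_{k+1}\|^2=(1-2\eta\theta_k+\eta^2)\|x_k\|^2.$$

Thus $\|x_k\|\le\sqrt e\,r<2r$. Suppose that $\|x_k\|>r/2$ for all $k\le N$. Then $1/4<\exp(1-2\eta\sum_{k<N}\theta_k)$, whence

$$\eta\sum_{k<N}\theta_k<1.2. \tag{2.5}$$

The polygon $x_0x_1\cdots x_N$ avoids $0$. If $Ax$ is parallel to $x$ at one of its points, we can reach that point by shortening a step. One further step, with $t=\|x\|/\|Ax\|\le1$, then reaches $0$.

It remains to exclude the case in which there is no such point. By continuity, $\det(x,Ax)$ then has constant sign on the polygon, so the polar angle moves in one direction. Its absolute increments $\delta_k$ satisfy

$$\tan\delta_k=\frac{\eta\sqrt{1-\theta_k^2}}{1-\eta\theta_k},\qquad\text{hence}\qquad\frac{\eta(1-\theta_k)}2\le\delta_k\le2\eta.$$

By (2.5) the total angle is at least $1/(2\eta)-1$. The polygon therefore crosses $\Sigma$ completely at least $1/(4\pi\eta)-3\ge1/(13\eta)$ times. Each crossing contains at least $\pi/(12\eta)-1\ge1/(4\eta)$ points $x_k$ with $k<N$. At these points (2.2) gives $\theta_k\ge10^4\eta/96$. Consequently $\eta\sum\theta_k\ge10^4/(52\cdot96)>2$, contrary to (2.5). Q.E.D.

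We shall see that halving the error is expensive only where $a(r)/r$ has fallen far below a value it had at a larger radius. The next lemma limits how closely such falls can follow one another.

**Lemma 3.** *Let $y_j\ge0$, $y_{j+1}\le y_j+1$ and $y_j\le(1-\nu)j+O(1)$, where $0\le\nu<1$. Put $D(U)=\max_{0\le i\le j\le U}(y_i-y_j)$. Then*

$$\liminf_{U\to\infty}\frac{D(U)}U\le\frac1{2\gamma(\nu)}, \tag{2.6}$$

$$\liminf_{U\to\infty}\Big(\frac{4D(U)}U-1\Big)(\log_2U)^2\le\frac14. \tag{2.7}$$

*Proof.* We may assume that $D$, and hence $y$, is unbounded. Call $i$ a record if $y_i$ exceeds all earlier terms. Its drop is the maximum of $y_i-y_j$ over the indices $j\ge i$ preceding the next record. Let $i_1<i_2<\cdots$ be the records whose drops are positive and exceed all earlier drops. Write these drops as $D_k=y_{i_k}-y_{j_k}$, with $i_k<j_k<i_{k+1}$. Then $D(i_{k+1})=D_k\to\infty$.

Choose $C>0$ so that $\omega_j=j+C-y_j>\nu(j+C)$ for all $j$. The sequence $\omega_j$ is nondecreasing. Put

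$$W_k=\omega_{i_k}+D_k=i_k+C-y_{j_k}.$$

Then $W_k\to\infty$, $W_k\le i_k+C$, and $W_k\le\omega_{j_k}\le\omega_{i_{k+1}}$. It follows that $\omega_{i_k}\ge\max\{\nu W_k,W_{k-1}\}$. With $\lambda_k=W_k/W_{k+1}\in(0,1)$, this gives

$$\frac{D(i_{k+1})}{W_{k+1}}\le\lambda_k\min\{1-\nu,\,1-\lambda_{k-1}\},\qquad W_{k+1}\le i_{k+1}+C. \tag{2.8}$$

The maximum of $\lambda\min\{1-\nu,1-\lambda\}$ on $[0,1]$ is $c^*=1/(2\gamma(\nu))$. If (2.6) fails, the quotient on the left of (2.8) eventually exceeds some $c>c^*$. Then $\lambda_k/\lambda_{k-1}\ge c/c^*$ for all large $k$, which is impossible.

If (2.7) fails, there is $\kappa>1/4$ such that $D(U)\ge\phi(U+C)$ for large $U$, where $\phi(u)=\frac u4(1+\kappa/(\log_2u)^2)$. Since $\phi$ is eventually increasing, (2.8) gives

$$4\lambda_k(1-\lambda_{k-1})\ge1+\kappa/(\log_2W_{k+1})^2$$

for large $k$. Because $4\lambda(1-\lambda)\le1$, the sequence $\lambda_k$ is eventually strictly increasing, and its limit must be $1/2$. Hence $\log_2W_k\sim k$, and $\sigma_k=1-2\lambda_k$ eventually decreases to $0$. For fixed $\kappa'\in(1/4,\kappa)$ and large $k$,

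$$\sigma_{k-1}-\sigma_k\ge\sigma_{k-1}\sigma_k+\kappa'/k^2.$$

In particular $1/\sigma_k-1/\sigma_{k-1}\ge1$, so $l=\liminf k\sigma_k$ is finite. Sum the displayed inequality over $k>K$, multiply by $K$, and take the lower limit. This gives $l\ge l^2+\kappa'$, which is impossible for $\kappa'>1/4$. Q.E.D.

For $\nu=0$, (2.8) is the recursion behind the doubling strategy in linear search [10]. The last argument is a discrete Riccati form of Kneser's oscillation criterion [11].

*Proof of Theorem 1.* Put $y_j=\log_2(2^ja(2^{-j}))$. Lemma 3 applies with $\nu=0$, and also with the Hölder exponent if there is one. By (2.1), the numbers $\beta_j=2^jM(2^{-j})$ satisfy $\beta_{j+1}\le\beta_j+6\cdot2^{y_j}$. Therefore, for $j\ge1$,

$$\frac{M(2^{1-j})}{a(2^{-j-4})}=32\beta_{j-1}2^{-y_{j+4}}\le Cj\,2^{D(j+4)}.$$

Apply Lemma 2 successively with $r=2^{-j}$, $j=1,2,\dots$. If $0$ is reached, the assertions are trivial. Otherwise $x_n\to0$, and the number $n(U)$ of steps in the first $U-1$ stages tends to infinity. We have

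$$\|x_{n(U)}\|\le2^{-U},\qquad\log_2n(U)\le2D(U+3)+O(\log U). \tag{2.9}$$

If 2) fails, then $U\le\gamma\log_2n(U)+O(1)$. Hence $\liminf D(U)/U\ge1/(2\gamma)$, contrary to (2.6).

If 1) fails, then $U\le(2-\kappa/\Lambda_{n(U)}^2)\log_2n(U)+O(1)$. Since $D(U)\le U+O(1)$, (2.9) gives $\Lambda_{n(U)}\le\log_2U+O(1)$. Using (2.9) again,

$$D(U)\ge\frac U4\Big(1+\frac{\kappa/2-o(1)}{(\log_2U)^2}\Big),$$

contrary to (2.7). Q.E.D.

Both thresholds in Theorem 1 are exact, even when negative parameters are admitted.

**Theorem 2.** *There are strongly monotone operators on $R^2$ with $A0=0$ that have the following properties for $b=0$ and every $x_0\ne0$.*

1) *For one continuous operator and every $\kappa<1/2$, $\bar e_n\ge n^{-2+\kappa/\Lambda_n^2}$ for all large $n$.*

2) *For each $\nu\in(0,1)$ there are a $\nu$-Hölder operator and $c>0$ with $\bar e_n\ge cn^{-\gamma(\nu)}$ for all large $n$.*

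*Proof.* We begin with a formula that will also serve in Section 3. Let $J$ be a skew-symmetric matrix with $\|J\|\le1$, and let $T(y)=(f(s)y+g(s)Jy)/s$, where $s=\|y\|$. For $\zeta=Xy/s+\zeta^\perp$ with $\zeta^\perp\perp y$, differentiation gives

$$(T'(y)\zeta,\zeta)\ge f'X^2+\frac fs\|\zeta^\perp\|^2-\Big|g'-\frac gs\Big|\,|X|\,\|\zeta^\perp\|. \tag{2.10}$$

Identify $R^2$ with $\mathbb C$, let $J$ be multiplication by $i$, and take

$$\sigma=\max\{0,1-s^{-2}\},\qquad f=2\sigma,\qquad g=s(1-\sigma^2).$$

Then $T(z)=iz$ on the unit disc. For $s>1$ we have $g=(1+\sigma)/s$ and

$$(g'-g/s)^2=16\sigma^2s^{-4}\le32\sigma s^{-4}=4f'f/s.$$

Thus $T$ is Lipschitz continuous and monotone, and

$$|T(z)|\le3,\qquad|T(z)|\le3\max\{1,|z|\}\,g(|z|). \tag{2.11}$$

Given $r_k=2^{-u_k}$ with $u_k\ge u_{k-1}+1$, define

$$Az=(1+i)z+\sum_{j\ge1}r_{j-1}T(z/r_j). \tag{2.12}$$

The series converges uniformly, so $A$ is continuous and strongly monotone with modulus $1$. Write $\rho=|z|$ and $Az=(P+iB)z/\rho$, where

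$$P=\rho+\sum_jr_{j-1}f(\rho/r_j),\qquad B=\rho+\sum_jr_{j-1}g(\rho/r_j).$$

For every real $t$, the point $z^+=z-tAz$ satisfies $|z^+|\ge\rho B/\sqrt{P^2+B^2}$. Fix $k\ge1$ and note that $\sum_{j>k}r_{j-1}\le2r_k$.

If $\rho\ge r_k$, then (2.11) gives

$$|Az|\le8\rho+\frac{3\rho}{r_k}\sum_{j\le k}r_{j-1}g(\rho/r_j)\le\frac{8\rho B}{r_k},$$

so $|z^+|\ge r_k/8$. If $0<\rho\le r_k$, then $P\le5r_k$ and $B\ge\rho r_{k-1}/r_k$, so

$$|z^+|^2\ge\rho^2-25r_k^2(r_k/r_{k-1})^2.$$

Suppose $|x_0|\ge r_k$. Applying these two estimates from the last iterate of modulus at least $r_k$, we get

$$|x_n|^2\ge r_k^2\big(1/64-25n(r_k/r_{k-1})^2\big).$$

In particular,

$$\bar e_n\ge2^{-u_k}/12\qquad\text{whenever}\quad\log_2n\le2(u_k-u_{k-1})-12. \tag{2.13}$$

In both cases below, take the least $k$ satisfying this condition. It tends to infinity with $n$, so $|x_0|\ge r_k$ for large $n$, and

$$\log_2n+12>2(u_{k-1}-u_{k-2}). \tag{2.14}$$

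For 1), choose $u_k=2^k\sqrt k$. The right side of (2.14) is

$$\frac{u_k}2\Big(2\sqrt{1-1/k}-\sqrt{1-2/k}\Big)=\frac{u_k}2\Big(1+\frac1{4k^2}+O(k^{-3})\Big).$$

Also $\log_2n\le2u_k$, so $k\sim\Lambda_n$. Hence

$$u_k\le\Big(2-\frac{1/2+o(1)}{\Lambda_n^2}\Big)\log_2n,$$

and (2.13) proves 1).

For 2), put $\mu=\max\{\nu,1/2\}$ and $u_k=\mu^{-k}/(1-\mu)$. The right side of (2.14) is $u_k/\gamma(\nu)$, which gives the stated bound. Since $r_{j-1}=r_j^\mu$, the values of the series in (2.12) at two points at distance $\Delta$ differ by at most

$$C\sum_{r_j\le\Delta}r_j^\mu+C\Delta\sum_{r_j>\Delta}r_j^{\mu-1}\le C'\Delta^\mu.$$

Thus $A$ is $\mu$-Hölder, and hence $\nu$-Hölder. Q.E.D.

**Remark.** The parameters of Theorem 1 use $x^*$; that theorem shows that Theorem 2 cannot be strengthened, and is not a computational rule. Its words "infinitely many" cannot be replaced by "all large". Indeed, by (2.13) the operator with $\mu=1/2$ has $\bar e_n\ge c/n$ infinitely often.

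**Corollary.** *For $m\ge1$ and $0<\nu<1$ there is a $\nu$-Hölder strongly monotone operator on $\mathbb C^m=R^{2m}$ such that, for $b=0$, every $x_0$ with nonzero complex coordinates, and all large $n$,*

$$\bar e_n\ge c\,n^{-\nu^{-1/m}/(2-2\nu)}.$$

*Thus the Hölder rate given by (1.3) has the best exponent valid in all dimensions.*

*Proof.* Put $u_k=\nu^{-k/m}/(1-\nu)$. In coordinate $j$, $0\le j<m$, use (2.12) with the subsequence $u_j,u_{j+m},\dots$. The operator is $\nu$-Hölder as above. By (2.13), for large $k$ we have $\bar e_n\ge2^{-u_k}/12$ whenever $\log_2n+12\le2(1-\nu)u_k$. The least such $k$ satisfies $2(1-\nu)\nu^{1/m}u_k<\log_2n+12$. Q.E.D.

## 3. A Lower Bound Theorem in Higher Dimensions

**Theorem 3.** *For every $d\ge3$ there is a continuous operator $A:R^d\to R^d$, strongly monotone with modulus $1/4$, with $A0=0$ and $\|Ax\|\le C(1+\|x\|)$, that has the following property. If $b=0$ and the first two coordinates of $x_0$ are not both zero, then*

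$$e_n\ge\tfrac14\,n^{-1/2}(\ln n)^{-3}\qquad\text{for all large }n.$$

It is enough to treat $d=3$, since the identity can be used in the other coordinates. Write $x=(z,w)\in\mathbb C\times R$. In the construction, a rotation keeps the iterates off the axis $z=0$. A radial term that vanishes very slowly makes every long step land far from that axis. A third term pushes $w$ upward while the iterates return.

For $s>0$ set

$$L(s)=3+\ln(1+1/s),$$

$$m(s)=\frac1{\ln L(s)},\qquad g(s)=\frac1{2(1+s)L(s)},\qquad h(s)=\frac1{L(s)}\sqrt{\frac s{1+s}},$$

and extend $m,g,h$ continuously by $0$ at $s=0$. The functions $m,h$ increase, and $m^2+g^2<1$. Put

$$w_\pm=\max\{\pm w,0\},\qquad\rho=|z|,\qquad s=(\rho^2+4w_-^2)^{1/2},\qquad\psi=1+w_+/2.$$

Define $A=(A_z,A_w)$ by

$$A_z=(1+i)z+\psi\,\frac{m(s)+ig(s)}s\,z,\qquad A_w=w-w_--\frac{4w_-m(s)}s-h(s). \tag{3.1}$$

The terms containing quotients are taken to be $0$ when $s=0$. Since $\rho/s$ and $w_-/s$ are bounded, $A$ is continuous and of linear growth.

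**Lemma 4.** *The operator (3.1) is strongly monotone with modulus $1/4$.*

*Proof.* From $L'=-1/(s(1+s))$ we find

$$m'=\frac1{s(1+s)L\ln^2L},\qquad\Big|g'-\frac gs\Big|\le\frac{2g}s,\qquad0<h'\le\frac h{s(1+s)}.$$

Since $\ln^3L\le2L$ and $\ln^2L\le L$ for $L\ge3$, it follows that

$$(g'-g/s)^2\le2m'm/s,\qquad h'^2\le m'. \tag{3.2}$$

Let $J(z,w)=(iz,0)$ and $T(y)=(m(\|y\|)y+g(\|y\|)Jy)/\|y\|$. At a point with $z\ne0$ and $w\ne0$, put $y=(z,-2w_-)$, so that $\|y\|=s$. Let $\zeta$ and $X$ be the derivatives of $y$ and $s$ in a direction $\xi=(\xi_z,\xi_w)$. By (2.10) and (3.2),

$$(T'(y)\zeta,\zeta)\ge\tfrac12m'X^2,\qquad|h'X\xi_w|\le\tfrac12m'X^2+\tfrac12\xi_w^2.$$

For $w<0$, the quotient terms in (3.1) are $(T_z(y),2T_w(y))$, and $\zeta=(\xi_z,2\xi_w)$. Therefore

$$(A'\xi,\xi)=\|\xi\|^2+\xi_w^2+(T'\zeta,\zeta)-h'X\xi_w\ge\|\xi\|^2.$$

For $w>0$, the quotient terms are $\psi T(z,0)$, and $\zeta=(\xi_z,0)$. Since $\psi\ge1$ and $\|T\|\le1$,

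$$(A'\xi,\xi)\ge\|\xi\|^2+\psi(T'\zeta,\zeta)-\tfrac12|\xi_w||\xi_z|-h'X\xi_w\ge\tfrac14\|\xi\|^2.$$

Integration proves the assertion along every segment meeting $\{z=0\}\cup\{w=0\}$ in finitely many points. Continuity extends it to all segments. Q.E.D.

*Proof of Theorem 3.* Fix $x_0$ with $\rho_0>0$ and any positive parameters. All requirements below that $n$ be large depend only on $x_0$. Set

$$\delta=\frac1{3\ln n},\qquad v=n^{-1/2}(\ln n)^{-3}.$$

We denote a step by $x^+=x-tAx$, and write $A_z=(p+iq)z$, where $p=1+\psi m(s)/s$ and $q=1+\psi g(s)/s$. Then

$$\rho^+\ge|1-tp|\rho,\qquad\rho^+\ge\frac{q\rho}{p+q}\ge\frac{s+\psi g(s)}{2(s+\psi)}\,\rho. \tag{3.3}$$

We first bound the approach to the axis. If $w\ge0$, then $s=\rho$ and the last fraction is at least $g(\rho)/2$. If $w<0$, then $\psi=1$ and $s+g(s)\ge(1+s)/(2L(s))$, so the fraction is at least $1/(4L(\rho))$. In either case,

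$$\rho^+\ge\frac{\rho}{4(1+\rho)L(\rho)}. \tag{3.4}$$

Hence

$$L(\rho^+)\le L(\rho)+\ln(5L(\rho))\le\big(\sqrt{L(\rho)}+1\big)^2.$$

For large $n$ this gives $L(\rho_k)\le n^3$ for $k\le n$, that is,

$$m(\rho_k)\ge\delta,\qquad0\le k\le n. \tag{3.5}$$

We next show by induction that

$$w_k\ge-\rho_k^2/\delta^2,\qquad0\le k\le n. \tag{3.6}$$

This holds at $k=0$ for large $n$, and only steps with $w^+<0$ need attention.

If $w\ge0$, then $w^+=(1-t)w+th(\rho)$, so $t>1$ and $|w^+|\le tw$. By (3.3) and (3.5), $\rho^+\ge t(p-1)\rho\ge t\psi\delta$. Since $\psi^2\ge w$, we get $(\rho^+)^2\ge\delta^2|w^+|$.

If $w<0$, then $-A_w\ge2p|w|$. Thus $0<|w^+|\le(1-2tp)|w|$, whereas $(\rho^+)^2\ge(1-2tp)\rho^2$. This proves (3.6).

Now introduce the convex function

$$V(x)=w+G(\rho),\qquad G(\rho)=\delta\rho^{3/2}/6.$$

We claim that, for $0\le k\le n$,

$$\rho_k\le n^{-1/4}\quad\Longrightarrow\quad V(x_k)\ge v\Big(1-\frac k{2n}\Big). \tag{3.7}$$

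For $k=0$ and large $n$ the hypothesis is false. Assume (3.7) for $x=x_k$, $k<n$, and suppose $\rho^+\le n^{-1/4}$. We shall use the estimate, valid for large $n$,

$$h(r)\ge\delta\sqrt r\qquad(n^{-2}\le r\le n^{-1/4}). \tag{3.8}$$

There are three cases.

i) *$\rho>n^{-1/4}$.* The right side of (3.4) increases with $\rho$, so $\rho^+\ge n^{-1/4}/(2\ln n)$. Also $\sqrt{\rho^+}\le n^{-1/8}\le\delta^3/12$. By (3.6), for large $n$,

$$V(x^+)\ge\tfrac12G(\rho^+)\ge\frac{\delta\,n^{-3/8}}{12(2\ln n)^{3/2}}\ge v.$$

ii) *$\rho\le n^{-1/4}$ and $w\le h(\rho)/2$.* Here $v/2\le V(x)\le\sqrt\rho$, so $\rho\ge v^2/4\ge n^{-2}$. By (3.1) and (3.8),

$$-A_w\ge h(\rho)-w\ge\delta\sqrt\rho/2.$$

On the other hand, $p\rho\le\rho+\psi\le2$ and $G'(\rho)=\delta\sqrt\rho/4$. Convexity therefore gives, for every $t>0$,

$$V(x^+)\ge V(x)+t\big(-A_w-G'(\rho)p\rho\big)\ge V(x).$$

iii) *$\rho\le n^{-1/4}$ and $w>h(\rho)/2$.* Now $s=\rho$ and $w^+\ge(1-t)w$. By (3.3) and (3.5), $\rho^+\ge t\delta-\rho$, so

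$$t\le(\rho+\rho^+)/\delta\le1/2.$$

If $w\ge2v$, then $V(x^+)\ge v$. Otherwise $h(\rho)<4v$, and hence $\rho\le16v^2/\delta^2$; this follows from (3.8) when $\rho\ge n^{-2}$, and is immediate when $\rho<n^{-2}$. Consequently

$$\begin{aligned}V(x)-V(x^+)&\le\frac{2v\rho}\delta+G(\rho)+\max_{r\ge0}\Big(\frac{2vr}\delta-G(r)\Big)\\&\le\frac{32v^3}{\delta^3}+\frac{11v^3}{\delta^2}+\frac{43v^3}{\delta^5}\le\frac{86\cdot3^5\,v}{n\ln n}\le\frac v{2n}\end{aligned}$$

for large $n$.

This proves (3.7). At $k=n$, either $\|x_n\|>n^{-1/4}$ or $v/2\le V(x_n)\le2\|x_n\|$. In both cases $\|x_n\|\ge v/4$. Q.E.D.

**Remark.** By (1.3), Theorem 3 is sharp up to its logarithmic factor, and by Theorem 1 it fails for $d=2$. The parameters may be arbitrarily large, but their positivity is used. The operator (3.1) is not Hölder continuous. We have not determined the sharp exponent in a fixed dimension $d\ge3$ for real parameters or for Hölder operators.

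## 4. Application

Let $\Omega\subset R^2$ be a polygon with a conforming triangulation. Let $S_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_j\}$. A second order Dirichlet problem is given by the form

$$B(u,v)=\int_\Omega\mathcal A(x,u,\nabla u)\cdot(v,\nabla v)\,dx.$$

Suppose that $\mathcal A:\Omega\times R^3\to R^3$ is measurable in $x$, continuous in its second argument, and satisfies, for some $c,C>0$,

$$\|\mathcal A(x,\xi)\|\le C(1+\|\xi\|),\qquad(\mathcal A(x,\xi)-\mathcal A(x,\xi'),\xi-\xi')\ge c\|\xi-\xi'\|^2. \tag{4.1}$$

These conditions imply the growth and ellipticity hypotheses of [1, Section 3]. The iteration proposed there for $u_n=\sum a_j^{(n)}\phi_j$ is

$$a^{(n+1)}=a^{(n)}-t_nF(a^{(n)}),\qquad F_j(a)=B\Big(\sum_ia_i\phi_i,\phi_j\Big). \tag{4.2}$$

**Theorem 4.** *Suppose that some triangle $K_0$ has three interior vertices, numbered $1,2,3$. There is an $\mathcal A$ as above, depending on the triangulation, with finite element solution $u_h=0$ and the following property. If $(a_1^{(0)},a_2^{(0)})\ne0$, then all positive parameters in (4.2) give*

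$$\|u_n-u_h\|_{H^1}\ge c\,n^{-1/2}(\ln n)^{-3},\qquad n\ge n_0,$$

*where $c>0$ and $n_0$ do not depend on the parameters.*

*Proof.* Let $n_j$ be the number of triangles at vertex $j$, and put $\varepsilon=1/(4\max n_j)$. With $A$ from (3.1), define maps on $R^3$ by

$$F_{K_0}=A-\varepsilon\operatorname{diag}(n_1-1,n_2-1,n_3-1),\qquad F_K=\varepsilon I\quad(K\ne K_0).$$

Each is continuous, of linear growth, and strongly monotone with modulus $\varepsilon$.

For $x\in K$, let $E_K(x)$ be the matrix taking the three vertex values of an affine function $u$ to $(u(x),\nabla u)$. This matrix is invertible, and both it and its inverse are bounded on $K$. Therefore

$$\mathcal A(x,\xi)=|K|^{-1}E_K(x)^{-T}F_K\big(E_K(x)^{-1}\xi\big),\qquad x\in K,$$

satisfies (4.1). For $u,v\in S_h$ with vertex values $u_K,v_K$ on $K$,

$$B(u,v)=\sum_K(F_K(u_K),v_K).$$

Thus $F(0)=0$, and the first three components of $F(a)$ are exactly $A(a_1,a_2,a_3)$. Theorem 3 and the equivalence of norms on $S_h$ complete the proof. Q.E.D.

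**Remark.** Under the hypotheses of [1] alone, then, no choice of positive parameters can guarantee an error $O(n^{-\gamma})$ with $\gamma>1/2$ for (4.2), even on one fixed mesh and with a constant depending on the problem.
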